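\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{condition}{Condition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathbb{V}\mathrm{ar}}
\newcommand{\bb}[1]{\boldsymbol{#1}}
\newcommand{\tolaw}{\stackrel{\mathrm{law}}{\longrightarrow}}

\title{A short coupling proof of a limit theorem for triplewise independent
random variables built from graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent
Boglioni Beaulieu, Lafaye de Micheaux and Ouimet built triplewise independent
random variables of finite positive variance by coloring the vertices of a
graph at random and sampling, on each edge, from one of two laws according to
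whether the edge is monochromatic. Their main theorem says that, if the
standardized number of monochromatic edges has a limit in law, then the
standardized sample mean converges to a linear combination of that limit and
an independent Gaussian. We give a short proof of this theorem, with no added
assumption. We switch just enough edges from one law to the other to make the
two counts deterministic. The centered part of the sum then becomes exactly
independent of the coloring, and one variance computation shows that the
switch is negligible. Combined with a result of Bhattacharya, Diaconis and
Mukherjee, the theorem also shows that this construction satisfies the central
limit theorem (CLT) on every growing sequence of graphs of girth at least $5$.
\end{abstract}

\section{Introduction}\label{sec:introduction}

The classical CLT is stated for \emph{mutually} independent random variables
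(r.v.s). A weaker requirement is \emph{$K$-tuplewise} independence, which only
asks that any $K$ of the variables be independent (one says `pairwise' for
$K=2$ and `triplewise' for $K=3$). No fixed value of $K$ is enough for a CLT,
as shown by Pruss \cite{pruss} and, for stationary sequences, by Bradley and
Pruss \cite{bradley}. It is then natural to ask which limits can take the
place of the Gaussian.

Avanzi et al.\ \cite{avanzi} obtained explicit limits for pairwise independent
r.v.s with a large class of margins. Boglioni Beaulieu, Lafaye de Micheaux and
Ouimet \cite{blo} did so for triplewise independent r.v.s, which they attach
to the edges of a randomly colored graph. Their main result,
\cite[Theorem~3.1]{blo}, derives the limit of the standardized sample mean
from that of the standardized number of monochromatic edges, when the latter
exists. Their proof writes a conditional characteristic function as a product
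of four factors, three of which involve non-integer powers of complex numbers.
After these powers are justified, each factor is treated by a separate
argument, and the results are put together by Slutsky's lemma, uniform
integrability and L\'evy's continuity theorem. Rai\v{c} \cite{raic} observed
that the same proof works when the margin is only assumed to be a suitable
mixture. Panda and Barman \cite{panda} applied Stein's method to the number of
monochromatic edges in complete bipartite graphs, which bears on the
hypothesis of the theorem rather than on its proof. We know of no proof other
than the one just described.

Our proof replaces all of this analysis of characteristic functions by a
coupling and one second moment. It starts from the same decomposition of the
sample mean as \cite{blo}, and it also takes the classical CLT as given. The
coupling is an old idea: H\'ajek \cite{hajek} compared a random sample of
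random size with one of fixed size by adding or removing the few units that
make the difference. Replacing a random number of summands by a deterministic
one is also the principle behind the theorems of Anscombe \cite{anscombe} and
R\'enyi \cite{renyi}, and limits of the form \eqref{eq:limit} go back to the
work of Robbins \cite{robbins} on random sums. We use none of these results.
Our contribution is to notice that, in the present setting, H\'ajek's device
produces \emph{exact} independence from the coloring, after which almost
nothing is left to prove.

In Section~\ref{sec:construction}, we recall the construction, in the more
general form of \cite{raic}. In Section~\ref{sec:main}, we state and prove the
theorem, and Section~\ref{sec:example} illustrates it. Lastly, in
Section~\ref{sec:general}, we combine it with a theorem from \cite{bdm} to
confirm that the construction satisfies a CLT on growing graphs of girth at
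least $5$, as was anticipated in \cite[Section~5]{blo}.

\section{Construction of the random variables}\label{sec:construction}

Fix an integer $\ell\geq 2$ and set $p := \ell^{-1}$. The common margin $F$ is
subject to the following condition.

\begin{condition}\label{cond:F}
$F$ has mean $\mu$ and variance $\sigma^2\in(0,\infty)$, and
$F = (1-p)F_U + pF_V$ for two given distributions $F_U$ and $F_V$.
\end{condition}

In \cite{blo}, one takes $W\sim F$ with finite variance and a Borel set $A$
with $\PP(W\in A)=p$, and $F_U$, $F_V$ are the laws of $W$ given $W\notin A$
and given $W\in A$, respectively. This is a special case of
Condition~\ref{cond:F}. Write $\mu_U,\mu_V$ and $\sigma_U^2,\sigma_V^2$ for
the (necessarily finite) means and variances of $F_U,F_V$, and let
\begin{equation}\label{eq:r}
    r := \frac{\sqrt{p(1-p)}\,(\mu_V-\mu_U)}{\sigma}.
\end{equation}
The usual formulas for the mean and variance of a mixture read
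\begin{equation}\label{eq:mixture}
    \mu = (1-p)\mu_U + p\mu_V, \qquad
    (1-r^2)\,\sigma^2 = (1-p)\sigma_U^2 + p\sigma_V^2 .
\end{equation}

Let $\{G_m\}_{m\geq 1}$ be finite simple graphs, where $G_m$ has $n=n(m)$
edges, numbered $1,\dots,n$, and $n\to\infty$. All limits are taken as
$m\to\infty$. The vertices of $G_m$ receive independent and identically
distributed (i.i.d.) colors $\bb{M}=(M_i)$, uniform on $\{1,\dots,\ell\}$.
Give the edge $k$ the label $D_k=1$ if its endpoints have the same color and
$D_k=0$ otherwise, and put
\begin{equation}
    \Xi_n := \sum_{k=1}^n D_k, \qquad
    \xi_n := \frac{\Xi_n-np}{\sqrt{np(1-p)}}.
\end{equation}
Finally, let $U_1,\dots,U_n\sim F_U$ and $V_1,\dots,V_n\sim F_V$ be
independent of one another and of $\bb{M}$, and define
\begin{equation}\label{eq:X}
    X_k :=
    \begin{cases}
        U_k, & \text{if } D_k=0,\\
        V_k, & \text{if } D_k=1,
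    \end{cases}
    \qquad\quad
    S_n := \frac{\sum_{k=1}^n X_k - n\mu}{\sigma\sqrt{n}}.
\end{equation}

\begin{rem}\label{rem:independence}
The labels on any set of edges forming a forest are i.i.d.\ Bernoulli$(p)$.
To see this, pick a leaf and condition on the colors of all other vertices.
The label on the edge at the leaf is then Bernoulli$(p)$ while the other
labels in the forest are fixed, and induction applies. Hence $X_k\sim F$, and
the $X_k$'s are $K$-tuplewise independent when the girth of $G_m$ exceeds $K$.
In \cite{blo}, the girth is at least $4$. Since two edges of a simple graph
always form a forest, we have, whatever the girth,
\begin{equation}\label{eq:variance}
    \E[\Xi_n]=np, \qquad \Var[\Xi_n]=np(1-p).
\end{equation}
\end{rem}

\section{Main result}\label{sec:main}

The statement below contains \cite[Theorem~3.1]{blo} and its extension
\cite[Theorem~2.1]{raic}.

\begin{thm}\label{thm:main}
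Assume Condition~\ref{cond:F}, and let $S_n$ be as in \eqref{eq:X}. If
$\xi_n\tolaw Y$ for some r.v.\ $Y$, then
\begin{equation}\label{eq:limit}
    S_n \tolaw \sqrt{1-r^2}\,Z + rY,
\end{equation}
where $Z\sim N(0,1)$ is independent of $Y$ and $r$ is given by \eqref{eq:r}.
\end{thm}

\begin{rem}
Besides the CLT for i.i.d.\ r.v.s, the proof uses two textbook facts (see,
e.g., \cite{billingsley}). The sum of two independent r.v.s that converge in
law converges to the convolution of the two limits, and adding a term that
tends to $0$ in probability does not change a limit in law (Slutsky's lemma).
We regard $N(0,0)$ as the point mass at $0$. The degenerate cases
$\sigma_U=0$, $\sigma_V=0$ and $r=0$ then need no separate treatment.
\end{rem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $I\subseteq\{1,\dots,n\}$, let
\begin{equation*}
    T(I) := \frac{1}{\sigma\sqrt{n}}
    \Big(\sum_{k\notin I}(U_k-\mu_U) + \sum_{k\in I}(V_k-\mu_V)\Big),
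\end{equation*}
and let $J:=\{k: D_k=1\}$, a set of size $\Xi_n$. By \eqref{eq:mixture},
$(n-\Xi_n)\mu_U+\Xi_n\mu_V-n\mu=(\mu_V-\mu_U)(\Xi_n-np)$, so that
$S_n=r\xi_n+T(J)$. Turn $J$ into a set $J^*$ of size exactly
$b:=\lfloor np\rfloor$ by removing or adding $|\Xi_n-b|$ indices (the smallest
possible ones, say). Then
\begin{equation}\label{eq:decomposition}
    S_n = r\xi_n + T(J^*) + \Delta_n, \qquad \Delta_n := T(J)-T(J^*).
\end{equation}
Conditioning on $\bb{M}$ fixes $\xi_n$, $J$ and $J^*$, and does not affect the
joint law of the $U_k$'s and $V_k$'s.

Given $\bb{M}$, the r.v.\ $\sigma\sqrt{n}\,T(J^*)$ is a sum of $n-b$ copies of
$U_1-\mu_U$ and $b$ copies of $V_1-\mu_V$, all independent. This law is the
same for every value of $\bb{M}$, so $T(J^*)$ is \emph{independent of}
$\xi_n$. Since $b/n\to p$, the classical CLT applied to each of the two groups
gives, with \eqref{eq:mixture},
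\begin{equation}\label{eq:gaussian}
    T(J^*) \tolaw N\Big(0,\frac{(1-p)\sigma_U^2+p\sigma_V^2}{\sigma^2}\Big)
    = N(0,1-r^2).
\end{equation}

Given $\bb{M}$, the r.v.\ $\sigma\sqrt{n}\,\Delta_n$ is a sum of $|\Xi_n-b|$
independent centered terms $\pm[(V_k-\mu_V)-(U_k-\mu_U)]$, one for each index
removed or added. As $\E|\Xi_n-b|\leq\sqrt{n}+1$ by \eqref{eq:variance}, we get
\begin{equation}\label{eq:error}
    \E[\Delta_n^2]
    = \frac{\sigma_U^2+\sigma_V^2}{\sigma^2}\cdot\frac{\E|\Xi_n-b|}{n}
    \longrightarrow 0.
\end{equation}

Thus, in \eqref{eq:decomposition}, the first two terms are independent and
converge in law to $rY$ and $\sqrt{1-r^2}\,Z$, and the third tends to $0$ in
probability. This proves \eqref{eq:limit}.
\end{proof}

\begin{rem}
The coupling comes with a rate. Since $p\leq 1-p$, \eqref{eq:mixture} gives
$\sigma_U^2+\sigma_V^2\leq\ell\sigma^2$, so \eqref{eq:error} yields
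$\E[\Delta_n^2]\leq 2\ell/\sqrt{n}$. Hence, whether or not $\xi_n$ converges,
$S_n$ lies within $L^2$ distance $\sqrt{2\ell}\,n^{-1/4}$ of the sum of the
independent r.v.s $r\xi_n$ and $T(J^*)$.
\end{rem}

\begin{rem}
The graphs enter only through \eqref{eq:variance}, and even this can be
dispensed with. If $\xi_n$ converges in law, then the bounded r.v.\
$(\Xi_n-b)/n$ tends to $0$ in probability, hence in mean, which is all that
\eqref{eq:error} requires. Conditioning on the labels instead of $\bb{M}$, we
see that Theorem~\ref{thm:main} holds for any fixed $p\in(0,1)$ and any
$\{0,1\}$-valued labels that are jointly independent of the $U_k$'s and
$V_k$'s.
\end{rem}

\section{Example}\label{sec:example}

To show the theorem at work, we recover the case $\ell=2$ of
\cite[Section~4.1]{blo}. Let $G_m=K_{m,m}$ be the complete bipartite graph
with parts $\{1,\dots,m\}$ and $\{m+1,\dots,2m\}$. It has $n=m^2$ edges and no
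triangle, so the $X_k$'s are triplewise independent. With
$\varepsilon_i:=(-1)^{M_i}$, an edge $k$ joining $i$ and $j$ satisfies
$2D_k-1=\varepsilon_i\varepsilon_j$. Therefore
\begin{equation}
    \xi_n = \frac{2\,\Xi_n-n}{\sqrt{n}}
    = \Big(\frac{1}{\sqrt{m}}\sum_{i=1}^{m}\varepsilon_i\Big)
      \Big(\frac{1}{\sqrt{m}}\sum_{j=m+1}^{2m}\varepsilon_j\Big)
    \tolaw Z_1Z_2,
\end{equation}
and Theorem~\ref{thm:main} gives $S_n\tolaw\sqrt{1-r^2}\,Z+rZ_1Z_2$, where
$Z,Z_1,Z_2$ are i.i.d.\ $N(0,1)$. This limit has mean $0$, variance $1$ and
fourth moment $3+6r^4$, so it is non-Gaussian whenever $r\neq 0$.

\section{The case $K\geq 4$}\label{sec:general}

By Remark~\ref{rem:independence}, graphs of girth at least $5$ produce
$4$-tuplewise independent r.v.s. On the basis of simulations and heuristics,
it is suggested in \cite[Section~5]{blo} that these always satisfy a CLT. The
missing ingredient is available in the literature on random colorings. Let
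$c_4(G_m)$ be the number of $4$-cycles in $G_m$. Bhattacharya, Diaconis and
Mukherjee \cite[Theorem~1.3]{bdm} proved that, for fixed $\ell\geq 2$ and
simple graphs with $n\to\infty$,
\begin{equation}\label{eq:bdm}
    \xi_n\tolaw N(0,1) \quad\text{if and only if}\quad c_4(G_m)=o(n^2).
\end{equation}
(They index their graphs by the number of vertices, which can be arranged by
adding isolated vertices and repeating graphs.) This result played no part in
Section~\ref{sec:main}, but it does most of the work in the next statement.

\begin{thm}\label{thm:clt}
Assume Condition~\ref{cond:F}, and let $S_n$ be as in \eqref{eq:X}. Then
$S_n\tolaw N(0,1)$ if and only if $r=0$ or $c_4(G_m)=o(n^2)$. In particular,
$S_n\tolaw N(0,1)$ if every $G_m$ has girth at least $5$.
\end{thm}

\begin{proof}
By \eqref{eq:variance}, the r.v.s $\xi_n$ are tight, so every subsequence has
a further subsequence along which $\xi_n$ converges in law to some $Y$. Along
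it, by Theorem~\ref{thm:main}, $S_n$ converges to a law with characteristic
function $e^{-(1-r^2)t^2/2}\,\E[e^{\mathrm{i}trY}]$. This equals $e^{-t^2/2}$
for all $t$ exactly when $r=0$ or $Y\sim N(0,1)$. Hence $S_n\tolaw N(0,1)$ if
and only if $r=0$ or $\xi_n\tolaw N(0,1)$, and \eqref{eq:bdm} completes the
proof.
\end{proof}

\end{document}
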